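# Near-Identity Feedback Linearization on Bounded-Effort Inputs and Waypoint Optimization of the Physical Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback linearization reduces waypoint-constrained trajectory optimization (WCTO) exactly to a finite-dimensional program. That program, however, minimizes the effort of a virtual input and not that of the actuators. We show that a larger linear model removes this mismatch to any accuracy. Consider a smooth feedback-linearizable system that starts at rest, with an effort budget that keeps it in a compact part of its linearization domain. We construct exact linearizations of dimension $K$ whose virtual and physical inputs differ in relative $L^2$ norm by $O(K^{-\varrho+\delta})$ for every $\delta>0$. The exponent $\varrho\ge1$ is read from Lie brackets and controllability indices. It is optimal for analytic systems with equal indices that no local change of coordinates makes linear. On a finite horizon, no stability is needed. On an unbounded horizon, a finite input-to-state $L^2$ gain is necessary and sufficient. A single model then serves all tasks within the budget: every global minimizer of the reduced program meets the waypoints exactly, and its physical effort is optimal up to a factor $1+O(K^{-\varrho+\delta})$. For a single-link arm, $\varrho=4$.

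## I. Introduction

A planner that steers a robot through waypoints should spare its actuators. For a system that starts at rest, it should solve

$$
\begin{aligned}
J^\star=\inf_{u}\ &\int_0^{t_N}|u(t)|^2\,\mathrm dt\\
\text{s.t. }\ &\dot x=f(x)+G(x)u,\quad x(0)=0,\quad x(t)\in\mathcal D,\\
&x(t_i)\in\mathcal X_i,\quad i=1,\dots,N.
\end{aligned}\tag{1}
$$

Here $0<t_1<\dots<t_N$, and the sets $\mathcal X_i$ are closed in the state domain $\mathcal D$. We call these times and sets a *task*. A weight on $u$ can be absorbed into $G$.

For feedback-linearizable (FL) systems, Yang, Guillemet, El Rawas, Unser, and Jones [1] reduce WCTO exactly to a finite-dimensional program. To do so, they replace the cost in (1) by the effort of the virtual input $v$. They observe that the linear model $(A,B)$ is a design parameter with two roles. It determines how well the virtual cost represents the physical one, and whether the minimizer stays where the linearization is valid. In one of their experiments, an unsuitable model uses eight times the physical effort of a well-chosen one. They leave the systematic choice of the model open.

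We give a systematic choice by allowing the model to have more states than the plant. The linearization remains exact, while the feedback that achieves it becomes arbitrarily close to $u=v$. We make three contributions, all for inputs of bounded total effort under Assumption III.1.

1. We construct such linearizations for every smooth FL system, with an explicit rate in the model dimension.
2. We prove a lower bound for all models. For analytic systems with equal controllability indices, the least dimension that achieves $\|u-v\|\le\varepsilon\|v\|$ is $\varepsilon^{-1/r+o(1)}$, where $r$ is the order of the first nonzero commutator, assumed finite. This class includes analytic single-input FL systems and fully actuated manipulators.
3. We deduce that the reduction of [1] solves the physical problem (1) up to a factor $1+O(\varepsilon)$. The model does not depend on the number, the times, or the shapes of the waypoints. A minimizer exists, and no a posteriori check of validity is needed.

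Section II recalls the tools and earlier work. Section III states and proves the results. Section IV applies them to robot arms, and Section V concludes.

*Notation.* The symbol $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the $L^2$ norm. The *effort* of $u$ is $\|u\|^2$. Signals are extended by zero to negative times, and $*$ is convolution. We write $L_Yh$ for the Lie derivative, $[X,Y]=DY\,X-DX\,Y$, and $\mathrm{ad}_fY=[f,Y]$. The positive constants $C,c$ may change from line to line.

## II. Preliminaries and Related Works

### A. Full-State Feedback Linearization

Let $f$ and $G=[g_1,\dots,g_m]$ be $C^\infty$ on an open set $\mathcal D\subseteq\mathbb R^n$, with $0\in\mathcal D$ and $f(0)=0$. We assume throughout that the system is FL on $\mathcal D$ [3], [4]. After a change of coordinates, $x$ then lists functions $q_j^{(l)}$ with $1\le j\le m$ and $0\le l<k_j$, and the dynamics read

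$$
q_j^{(k_j)}=a_j(x)+b_j(x)u,\qquad j=1,\dots,m. \tag{2}
$$

The matrix $b(x)$ with rows $b_j(x)$ is invertible, and $a(0)=0$. The $k_j$ are the controllability indices.

For a function $h$ and a column $g$ of $G$, the conditions $L_gL_f^ih=0$ for $i\le l$ are equivalent to $L_{\mathrm{ad}_f^ig}h=0$ for $i\le l$ [4, Sec. 4.1]. In particular,

$$
L_{\mathrm{ad}_f^ig}\,q_j^{(l)}=0\qquad\text{if } i+l<k_j-1. \tag{3}
$$

**Definition II.1.** The *commutator order* $r$ is the least positive integer such that some $[g_i,\mathrm{ad}_f^{r-1}g_j]$ is not identically zero on $\mathcal D$. If there is none, $r=\infty$. We set
$$\varrho=\min\{r,\ 2\min_jk_j\}.$$

The following facts are classical [5].

**Lemma II.1.**

1. $[\mathrm{ad}_f^{l}g_i,\mathrm{ad}_f^{l'}g_j]=0$ whenever $l+l'<r-1$.
2. If $r<\infty$, then $[g_i,\mathrm{ad}_f^{r-1}g_j]=(-1)^r[g_j,\mathrm{ad}_f^{r-1}g_i]$.
3. If all indices equal $k$, then either $r\le2k$, or $r=\infty$ and the system is linear in suitable local coordinates.

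*Proof.* Suppose that the brackets with $l+l'=s-1$ vanish. By the Jacobi identity, those with $l+l'=s$ equal $(-1)^l[g_i,\mathrm{ad}_f^sg_j]$. Induction gives 1), and $l=s=r-1$ gives 2).

If all indices equal $k$ and $r>2k$, the fields $\mathrm{ad}_f^lg_i$ with $l<k$ form a commuting frame. They also commute with every $\mathrm{ad}_f^kg_i$. In local coordinates that straighten the frame, $G$ is constant and $f$ is affine. ∎

### B. Waypoint-Constrained Trajectory Optimization

Consider $\dot z=Az+Bv$ with $z(0)=0$, and its kernel

$$
\Gamma(t,s)=\int_0^{\min(t,s)}e^{A(t-\sigma)}BB^\top e^{A^\top(s-\sigma)}\,\mathrm d\sigma .
$$

A tuple of coefficients $\xi=(\xi_1,\dots,\xi_N)$ defines the input $v_\xi(t)=\sum_{t_j\ge t}B^\top e^{A^\top(t_j-t)}\xi_j$. This input generates the kernel expansion $z(t)=\sum_j\Gamma(t,t_j)\xi_j$ and has effort $\sum_{i,j}\xi_i^\top\Gamma(t_i,t_j)\xi_j$.

The orthogonal projection of any $v$ onto the space of the $v_\xi$ preserves every $z(t_i)$ and does not increase the effort. This is the basis of the reductions in [1], [2].

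### C. Related Works

It is well known that canceling nonlinearities can waste control effort [6]. Choosing the Jacobian linearization as the linear model makes the feedback close to the identity near an equilibrium [7]. The pendulum-matched model of [1] is of this type. For a fixed effort budget, its mismatch is fixed.

A system can be linearized by a change of coordinates alone only if all commutators in Definition II.1 vanish [5]. Exact Koopman embeddings, which map the plant into a larger linear system without feedback, are also restrictive [8], [9]. Our map goes in the opposite direction, from the linear system to the plant. Dynamic feedback is usually studied in order to enlarge the class of linearizable systems, which it cannot do for a single input [10]. We use it to change the cost.

The closest earlier result is the theorem of Boyd and Chua [11], which approximates operators with fading memory by a linear filter followed by a static map. We borrow this architecture. Their outputs need not be trajectories of the plant, and a uniform approximation gives no control of the input that would produce them. We need exact trajectories, a relative error bound for the highest derivative, and a sharp rate.

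The role of commutators in approximation from finitely many measurements goes back to Clark and Cameron [12]. Their link with negative Sobolev norms of the input is developed in [13]. Our proof also uses a one-sided Littlewood–Paley decomposition in the manner of [14].

## III. Main Results

Section III-A defines the models and their gain. Section III-B shows that a small gain solves (1). Section III-C constructs models of small gain, and Section III-D proves the converse statements.

### A. Problem Formulation

**Definition III.1.** A *model of dimension $K$* consists of a controllable pair $(A,B)\in\mathbb R^{K\times K}\times\mathbb R^{K\times m}$, an open set $\mathcal Z\ni0$, and smooth maps $\Phi:\mathcal Z\to\mathcal D$, $\alpha:\mathcal Z\to\mathbb R^m$, and $\beta:\mathcal Z\to\mathbb R^{m\times m}$. We require that $\Phi(0)=0$, that $\beta$ be invertible, and that

$$
D\Phi(z)(Az+Bv)=f(\Phi(z))+G(\Phi(z))\big(\alpha(z)+\beta(z)v\big) \tag{4}
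$$

for all $z\in\mathcal Z$ and $v\in\mathbb R^m$.

Every trajectory of $\dot z=Az+Bv$ in $\mathcal Z$ thus yields an exact trajectory $x=\Phi(z)$ of the plant, with input $u=\alpha(z)+\beta(z)v$. The functions $q_j\circ\Phi$ have the invertible decoupling matrix $b(\Phi)\beta$, so $\Phi$ is a submersion [4, Sec. 5.1]. Locally, a model is therefore a dynamic feedback linearization with $K-n$ compensator states. The models of [1] have $K=n$.

Fix a budget $E>0$ and a horizon $t_{\mathrm f}\in(0,\infty]$.

**Definition III.2.** A model has *gain at most $\varepsilon$* if the inputs $v$ of effort at most $E$ on $(0,t_{\mathrm f})$ keep $z$, started at $0$, in a common compact subset of $\mathcal Z$, and satisfy

$$
\|u-v\|_{L^2(0,t)}\le\varepsilon\|v\|_{L^2(0,t)}\qquad\text{for all finite }t\le t_{\mathrm f}. \tag{5}
$$

We denote by $\varepsilon_K$ the infimum of the gains of all models of dimension at most $K$.

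**Assumption III.1 (Physical energy tube).** There are $E_+>E$, a horizon $t_+>t_{\mathrm f}$, and a compact set $\mathcal C\subset\mathcal D$ such that every input of effort at most $E_+$ keeps the plant, started at $0$, in $\mathcal C$ on $[0,t_+)$. If $t_{\mathrm f}=\infty$, we take $t_+=\infty$ and require in addition that $\|x\|\le\gamma\|u\|$ for these inputs, with a common $\gamma$.

Unlike the energy tube of [1], this assumption concerns only the plant. For finite $t_{\mathrm f}$, it holds for all small $E$. It holds for every $E$ if moreover $\mathcal D=\mathbb R^n$ and $f,G$ grow at most linearly. For $t_{\mathrm f}=\infty$, it holds for small $E$ when $Df(0)$ is Hurwitz, by a quadratic Lyapunov function.

### B. Finite-Dimensional Reduction for the Physical Cost

Given a model, the reduced program has $KN$ unknowns and reads

$$
\begin{aligned}
\hat J=\min_{\xi}\ &\sum_{i,j}\xi_i^\top\Gamma(t_i,t_j)\xi_j\\
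\text{s.t. }\ &\sum_j\Gamma(t_i,t_j)\xi_j\in\Phi^{-1}(\mathcal X_i),\quad i=1,\dots,N.
\end{aligned}\tag{6}
$$

We first show that a model of small gain loses no physical trajectory.

**Lemma III.1.** Let a model have gain at most $\varepsilon<1$. Every $u$ with $\|u\|^2<(1-\varepsilon)^2E$ on $(0,t_{\mathrm f})$ is produced by a virtual input $v$ with $\|v\|\le\|u\|/(1-\varepsilon)$.

*Proof.* Solve $\dot z=Az+Bv$ from $z(0)=0$ with $v=\beta(z)^{-1}(u-\alpha(z))$. As long as the effort of $v$ is at most $E$, (5) gives $\|v\|\le\|u\|/(1-\varepsilon)<\sqrt E$. By continuity, that effort never reaches $E$. Hence $z$ stays in a compact subset of $\mathcal Z$ and exists on the whole horizon. By (4), $\Phi(z)$ is the response of the plant to $u$. ∎

**Theorem III.1.** Let a model have gain at most $\varepsilon<1$. For every task with $t_N\le t_{\mathrm f}$ and $J^\star<(1-\varepsilon)^2E$, the following hold.

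1. Program (6) has a global minimizer.
2. Every global minimizer generates a plant trajectory that stays in $\mathcal D$ and meets all waypoints. Its physical input $\hat u$ satisfies
$$\|\hat u\|^2\le\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2J^\star.$$
3. The value of (6) satisfies $(1-\varepsilon)^2\hat J\le J^\star\le(1+\varepsilon)^2\hat J$.

*Proof.* Apply Lemma III.1 to nearly optimal inputs of (1), and project the resulting virtual inputs as in Section II-B. This gives $\hat J\le J^\star/(1-\varepsilon)^2<E$.

The feasible $v_\xi$ of effort at most $E$ form a compact set. Indeed, they lie in a finite-dimensional space, their trajectories lie in a compact subset of $\mathcal Z$, and the $\mathcal X_i$ are closed. Hence a minimizer exists, and its trajectory stays in $\mathcal Z$.

By (4), $\hat u$ is feasible for (1). By (5), $J^\star\le\|\hat u\|^2\le(1+\varepsilon)^2\hat J$. ∎

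**Remark III.1 (State costs).** Suppose that a smooth $V$ with $V(0)=0$ and $\mathrm dV(0)=0$ solves $L_fV-\frac14|L_GV|^2+Q=0$. Then

$$
V(x(t_N))+\int_0^{t_N}\big(Q(x)+|u|^2\big)\,\mathrm dt=\big\|u+\tfrac12(L_GV)^\top\big\|^2 .
$$

Our results cover this cost when they are applied to the FL system with input $u+\frac12(L_GV)^\top$. Assumption III.1 is then imposed on that system.

### C. Construction of Models with Small Gain

**Theorem III.2.** Let Assumption III.1 hold and let $\delta>0$. For every sufficiently large $K$, there is a model of dimension at most $K$, with $A$ diagonal and Hurwitz, whose gain is at most $C_\delta K^{-\varrho+\delta}$.

The idea is to approximate, in $H^{k_j}$, the output $q_j$ that the plant would produce under the input $v$. We split $q_j$ into dyadic time scales. At each scale, we simulate the plant from a compressed record of the past input, whose resolution is proportional to the time lag. A bank of first-order filters supplies the record.

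In the lemmas, we fix $j$ and write $q=q_j$ and $k=k_j$, so that $\varrho\le2k$.

#### 1) Histories

The history of $v$ at time $t$ is $v_t(s)=v(t-s)$, where $s>0$ is the lag. If $t_{\mathrm f}<\infty$, fix a smooth $\vartheta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,t_{\mathrm f}]$ and has compact support in $[0,t_+)$. Otherwise set $\vartheta=1$.

Let $\mathcal H$ be the convex set of compactly supported $w\in L^2(0,\infty)$ with $\operatorname{supp}w\subseteq\operatorname{supp}\vartheta$ and $\|w\|^2<E_+$. For $w\in\mathcal H$, let $x_w(s)\in\mathcal C$ solve

$$
x_w'=-f(x_w)-G(x_w)w,\qquad x_w(s)=0\ \text{ for large }s.
$$

The response of the plant to the input $v$ is then $x(t-s)=x_{v_t}(s)$.

Let $J_w=D_x(f+Gw)$ along $x_w$. Covectors that solve $p'=pJ_w$ satisfy

$$
|p(s)|\le Ce^{-c(s-s')}|p(s')|,\qquad s\ge s'. \tag{7}
$$

If $t_{\mathrm f}<\infty$, only bounded lags will matter, and (7) is Gronwall's inequality.

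If $t_{\mathrm f}=\infty$, letting the input tend to zero shows that the Jacobian linearization has finite input-to-state gain. It is controllable, so $Df(0)$ is Hurwitz. In a suitable Euclidean norm, we then have

$$
(\log|p|)'\le-2c+C(|x_w|+|w|)\le-c+C(|x_w|^2+|w|^2).
$$

The last term has a bounded integral, which gives (7).

#### 2) Sensitivity at One Scale

The letters $\lambda$ and $\nu$ denote integer powers of $2$. Choose $\chi\in C_c^\infty((1,2))$ with $\int\chi=1$ and $\int s^i\chi(s)\,\mathrm ds=0$ for $1\le i<k$. Set $\chi_\lambda(s)=\lambda^{-1}\chi(s/\lambda)$ and

$$
\psi_\lambda=\chi_\lambda-\chi_{2\lambda},\quad\omega_\lambda=\chi_\lambda+\chi_{2\lambda}\quad(\lambda<1),\qquad\psi_1=\omega_1=\chi .
$$

These functions are supported in $(\lambda,4\lambda)$. Define

$$
F_\lambda(w)=\int\psi_\lambda(s)\,q(x_w(s))\,\mathrm ds,
$$

so that $F_\lambda(v_t)=(\psi_\lambda*q)(t)$. Finally, let $I_\nu=(\nu/2,2\nu)$ and

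$$
N_\nu(\kappa)=\sum_{l=0}^{\varrho}\nu^l\|\kappa^{(l)}\|_{L^2(I_\nu)}.
$$

**Lemma III.2.** Let $\lambda\le1$ and $w\in\mathcal H$, and set $\mu=1+\lambda^{-1/2}\|w\|_{L^2(0,4\lambda)}$. The $L^2$ gradient $\kappa$ of $F_\lambda$ at $w$ vanishes on $(0,\lambda)$ and satisfies

$$
N_\nu(\kappa)\le
\begin{cases}
C\lambda^{k-1/2},&\lambda\le\nu\le4\lambda,\\
C\lambda^k\mu\,\nu^{1/2}e^{-c\nu},&\nu\ge8\lambda.
\end{cases}\tag{8}
$$

The gradient of $w\mapsto x_w(0)$ is uniformly bounded and satisfies $N_\nu\le C\nu^{1/2}e^{-c\nu}$ for every $\nu$.

*Proof.* *Step 1 (adjoint equation).* The component of $\kappa$ that belongs to a column $g$ of $G$ is $\langle p,g(x_w)\rangle$, where

$$
p'=pJ_w+\psi_\lambda\,\mathrm dq,\qquad p(0)=0.
$$

In particular, $\kappa$ vanishes on $(0,\lambda)$.

For $\lambda<1$ and $0\le l<k$, let $\Psi_l$ be the $(l+1)$-fold primitive of $\psi_\lambda$ from $0$. By the moment conditions, it is supported in $[\lambda,4\lambda]$, and $|\Psi_l|\le C\lambda^l$. Put $p^0=\sum_{l<k}\Psi_l\,\mathrm dq^{(l)}$. By (2), the difference $p^1=p-p^0$ solves

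$$
(p^1)'=p^1J_w+\Psi_{k-1}\,\mathrm d_x(a_j+b_jw).
$$

Hence (7) gives

$$
|p^1(s)|\le C\lambda^k\mu\,e^{-cs}\le C\lambda^{k-1/2}. \tag{9}
$$

For $\lambda=1$, take $p^0=0$. Then (9) follows directly from (7).

Write $Y_i=\mathrm{ad}_f^ig$, and let $g'$ be any column of $G$. By (3), both $Y_i$ and $[g',Y_i]$ annihilate $q^{(l)}$ when $l<k-1-i$. Together with (9), this yields, for $0\le i\le\varrho$,

$$
|\langle p,Y_i\rangle|+|\langle p,[g',Y_i]\rangle|\le C\lambda^{k-1-i}. \tag{10}
$$

*Step 2 (derivatives).* Let $h_i=L_{Y_i}q$, which is zero for $i<k-1$. The adjoint equation gives

$$
\langle p,Y_i\rangle'=-\langle p,Y_{i+1}\rangle-\sum_{i'}w_{i'}\langle p,[g_{i'},Y_i]\rangle+\psi_\lambda h_i(x_w).
$$

The sum vanishes for $i<\varrho-1$. For $l\le\varrho$, the derivative $\langle p,g\rangle^{(l)}$ is therefore a signed sum of

$$
\langle p,Y_l\rangle,\qquad
\big(\psi_\lambda h_i(x_w)\big)^{(l-1-i)}\quad(k-1\le i\le l-1), \tag{11}
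$$

and, only when $l=\varrho$, of the terms $w_{i'}\langle p,[g_{i'},Y_{\varrho-1}]\rangle$.

We check that the derivatives in (11) exist. Let $i\ge k-1$ and $0\le e\le\varrho-3-i$. Since $\varrho\le2k$, we have $e\le k-2$. With $Y'=\mathrm{ad}_f^eg'$, (3) and Lemma II.1 give

$$
L_{Y'}h_i=L_{[Y',Y_i]}q+L_{Y_i}L_{Y'}q=0.
$$

Thus $L_{g'}L_f^eh_i=0$ for these $e$. The derivatives of $h_i(x_w)$ of order below $\varrho-1-i$ are consequently bounded. The derivative of order $\varrho-1-i$ is bounded by $C(1+|w|)$, and by $C$ if that order is zero. It follows that

$$
\|(\psi_\lambda h_i(x_w))^{(l-1-i)}\|\le C\lambda^{-(l-1-i)-1/2}\le C\lambda^{k-l-1/2}.
$$

*Step 3 (bounds).* Step 2 and (10) give $\|\kappa^{(l)}\|_{L^2(0,8\lambda)}\le C\lambda^{k-l-1/2}$ for $l\le\varrho$. This proves the first case of (8).

For $s>4\lambda$, we have $\psi_\lambda=0$ and $p=p^1$. Then $|\kappa^{(l)}|\le C\lambda^k\mu e^{-cs}$ for $l<\varrho$, with an extra factor $1+|w|$ for $l=\varrho$. This proves the second case.

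For $x_w(0)$, the same computation applies with no source term and with $p(0)$ a unit covector. ∎

#### 3) Compression of the History

Let $M$ be a large integer. Choose powers of two $\lambda_*\in(\frac12M^{-2\varrho},M^{-2\varrho}]$ and $\tau\in[\log^2M,2\log^2M)$. Fix a real $\eta\in C_c^\infty((1/2,2))$ with $\sum_\nu\eta(s/\nu)^2=1$ for $s>0$, and put $\eta_\nu(s)=\eta(s/\nu)\vartheta(s)$.

Let $\Pi_\nu$ be the orthogonal projection of $L^2(I_\nu)$ onto the trigonometric polynomials of degree at most $M$. For $\lambda_*\le\lambda\le1$, define

$$
R_\lambda w=\sum_{\lambda\le\nu\le\tau}\eta_\nu\,\Pi_\nu(\eta_\nu w).
$$

This operator is self-adjoint with $0\le R_\lambda\le I$, so it maps $\mathcal H$ into $\mathcal H$. The supports of the $\eta_\nu$ also give $\|R_\lambda w\|_{L^2(0,s)}\le\|w\|_{L^2(0,4s)}$.

**Lemma III.3.** Let $\|v\|^2\le E$ and $t\le t_{\mathrm f}$. Then

$$
\big\|F_\lambda(v_\cdot)-F_\lambda(R_\lambda v_\cdot)\big\|_{L^2(0,t)}\le CM^{-\varrho}\lambda^k\|v\|_{L^2(0,t)}, \tag{12}
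$$

$$
|x_{v_t}(0)-x_{R_{\lambda_*}v_t}(0)|\le CM^{-\varrho}. \tag{13}
$$

*Proof.* Let $w=v_t$, so that $\vartheta w=w$. Let $\kappa$ be the gradient of $F_\lambda$ at a point of the segment from $R_\lambda w$ to $w$. Since $\kappa$ vanishes on $(0,\lambda)$,

$$
\langle\kappa,w-R_\lambda w\rangle=\sum_{\lambda\le\nu\le\tau}\langle(I-\Pi_\nu)(\eta_\nu\kappa),\eta_\nu w\rangle+\sum_{\nu>\tau}\langle\eta_\nu\kappa,\eta_\nu w\rangle .
$$

Parseval's identity gives $\|(I-\Pi_\nu)(\eta_\nu\kappa)\|\le CM^{-\varrho}N_\nu(\kappa)$. In the second sum, the exponential in (8) supplies the factor $M^{-\varrho}$.

Along the segment, $\mu\le1+\lambda^{-1/2}\|w\|_{L^2(0,16\lambda)}$. Summing (8), using $\|w\|^2\le E$, and integrating along the segment gives

$$
|F_\lambda(w)-F_\lambda(R_\lambda w)|\le CM^{-\varrho}\lambda^k\Big(\lambda^{-1/2}\|w\|_{L^2(0,16\lambda)}+\|e^{-c\,\cdot}\,w\|\Big).
$$

By Fubini's theorem, the bracket has norm at most $C\|v\|_{L^2(0,t)}$ as a function of time. This proves (12).

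The same expansion proves (13). The omitted blocks $\nu<\lambda_*$ contribute at most $C\lambda_*^{1/2}\le CM^{-\varrho}$, because the gradient is bounded. ∎

The last lemma realizes smooth convolution kernels by first-order filters.

**Lemma III.4.** Fix $\delta>0$ and $0\le l\le k$. Let $h\in C^\infty([0,\infty))$ be supported in $[0,6\nu]$, with $|h^{(i)}|\le C_i(M/\nu)^i$ for all $i$ and $h^{(i)}(0)=0$ for $i<l$. There is a function $\tilde h$, depending linearly on $h$, in the span of

$$
e^{-is/\nu},\qquad1\le i\le\lceil M^{1+\delta}\rceil+k+1,
$$

such that $\tilde h^{(i)}(0)=0$ for $i<l$ and, for every $P$,

$$
|(\tilde h-h)^{(i)}(s)|\le C_{P,\delta}\,M^{-P}\nu^{-i}e^{-s/\nu},\qquad i\le k.
$$

*Proof.* Rescale to $\nu=1$. With $y=e^{-s}$, write $h=y(1-y)^lH(y)$. Then $H\in C^\infty([0,1])$ and $\|H\|_{C^p}\le C_pM^{p+k}$.

Truncate the Chebyshev series of $H$ at degree $M'=\lceil M^{1+\delta}\rceil$. The $i$th coefficient is at most $C_pi^{-p}\|H\|_{C^p}$, and the $i$th polynomial has $C^k$ norm at most $Ci^{2k}$. The $C^k$ error is thus at most $C_p(M')^{2k+1-p}M^{p+k}$, which is $O(M^{-P})$ for large $p$. Multiply the truncation by $y(1-y)^l$ and use $\mathrm d/\mathrm ds=-y\,\mathrm d/\mathrm dy$. ∎

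#### 4) Proof of Theorem III.2

Let $\|v\|^2\le E$, and let $x$ and $q$ describe the response of the plant to the input $v$. All norms in time are taken on $(0,t)$ with $t\le t_{\m{f}}$ finite. We have $\|x\|+\|\dot x\|\le C\|v\|$, by Gronwall's inequality or by Assumption III.1. In particular, $x$ is uniformly $\frac12$-Hölder.

*Step 1 (an approximate output).* The products $\omega_\lambda*\psi_\lambda$ telescope:

$$
\sum_{\lambda_*\le\lambda\le1}\omega_\lambda*\psi_\lambda=\chi_{\lambda_*}*\chi_{\lambda_*}.
$$

Let $\Theta$ be the causal solution of $\Theta^{(k)}=\delta_0-\chi_{\lambda_*}*\chi_{\lambda_*}$, where $\delta_0$ is the Dirac mass. By the moment conditions, $\Theta$ is supported in $[0,4\lambda_*]$. It is smooth on $[0,\infty)$ and equals $s^{k-1}/(k-1)!$ near $0$. For $i\le k$, the measure $\Theta^{(i)}$ has total variation at most $C\lambda_*^{k-i}$. We obtain the identity

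$$
q(t)=\sum_{\lambda}\int\omega_\lambda(s)F_\lambda(v_{t-s})\,\mathrm ds+\big(\Theta*(a_j(x)+b_j(x)v)\big)(t).
$$

Approximate it by

$$
\bar q(t)=\sum_{\lambda}\int\omega_\lambda(s)F_\lambda(R_\lambda v_{t-s})\,\mathrm ds+\bar b(t)\,(\Theta*v)(t), \tag{14}
$$

where

$$
\bar b(t)=\int\chi_{\lambda_*}(s)\,b_j\big(x_{R_{\lambda_*}v_{t-s}}(0)\big)\,\mathrm ds .
$$

Convolution with $\omega_\lambda$ maps $L^2$ to $H^k$ with norm at most $C\lambda^{-k}$. By (12), each of the $O(\log M)$ scales contributes an $H^k$ error of at most $CM^{-\varrho}\|v\|$.

For the last term, (13) and Hölder continuity give

$$
|\bar b(t)-b_j(x(t-s))|\le CM^{-\varrho}\quad(0\le s\le4\lambda_*),\qquad
|\bar b^{(i)}|\le CM^{-\varrho}\lambda_*^{-i}\quad(1\le i\le k). \tag{15}
$$

The second bound uses $\int\chi^{(i)}=0$. The Leibniz rule and the bounds on $\Theta^{(i)}$ now yield

$$
\|\bar b\,(\Theta*v)-\Theta*(b_j(x)v)\|_{H^k}\le CM^{-\varrho}\|v\|.
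$$

Also, $\|\Theta*a_j(x)\|_{H^k}\le C\lambda_*\|a_j(x)\|_{H^1}\le C\lambda_*\|v\|$. Altogether,

$$
\|\bar q-q\|_{H^k}\le CM^{-\varrho}\log M\,\|v\|. \tag{16}
$$

*Step 2 (a finite filter bank).* Let $e$ range over the products of $\eta_\nu$ with a real orthonormal trigonometric basis of the range of $\Pi_\nu$, for $\lambda\le\nu\le\tau$. With $e_s=e(\cdot-s)$, we have

$$
R_\lambda v_{t-s}=\sum_e(e_s*v)(t)\,e .
$$

In (14), $s\le4\lambda\le4\nu$, so $e_s$ is supported in $(\nu/2,6\nu)$.

Apply Lemma III.4 to $\nu^{1/2}e_s$ with $l=k$. Apply it also to $\lambda_*^{1-k}\Theta$ with $\nu=\lambda_*$ and $l=k-1$. This gives exponential sums $\tilde e_s$ and $\tilde\Theta$. Over all $s$, all scales, and all $j$, they involve at most $CM^{1+\delta}\log M$ distinct rates $\theta>0$. Take the linear model

$$
\dot z_\theta=-\theta z_\theta+v,\qquad z_\theta\in\mathbb R^m. \tag{17}
$$

It is controllable because the rates are distinct. Each of $\tilde e_s*v$ and $\tilde\Theta*v$ is a linear function of $z$. Substituting them for $e_s*v$ and $\Theta*v$ in (14), including in $\bar b$, defines a function $\phi_j(z)$.

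The quantities $\lambda_*^{-1}$ and $\tau$, and the number of functions $e$, are bounded by fixed powers of $M$. For every $P$, the substitution therefore changes the convolutions and their first $k$ time derivatives by $O(M^{-P})\|v\|$ in $L^2$. The same bound holds in the supremum norm, except for the direct term $(\tilde\Theta^{(k-1)}(0)-1)v$ in the $k$th derivative.

Since $E<E_+$, the modified histories stay in $\mathcal H$, with a uniform margin, for large $M$. On histories supported in $(0,2\tau)$, the map $w\mapsto x_w$ is smooth from $L^2$ to the continuous functions. Its derivatives up to order $k+1$ are bounded by $C\tau^C$. This follows by induction from the variational equations, whose propagator is bounded by (7).

Hence $\phi_j$ is smooth, and the chain rule loses only a fixed power of $M$. Taking $P$ large and using (16), we get

$$
\|\phi_j(z(\cdot))-q_j\|_{H^{k_j}}\le\varepsilon'\|v\|,\qquad\varepsilon'=C_\delta M^{-\varrho}\log M. \tag{18}
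$$

*Step 3 (exact linearization).* Write $L_A$ and $L_B$ for the Lie derivatives along $Az$ and along the columns of $B$. The kernels $\tilde e_s$ vanish to order $k_j$ at $0$, and $\tilde\Theta$ vanishes to order $k_j-1$. Thus

$$
L_BL_A^l\phi_j=0\qquad(l<k_j-1).
$$

Moreover, $L_BL_A^{k_j-1}\phi_j$ is the modified $\bar b$ multiplied by $\tilde\Theta^{(k_j-1)}(0)$. By (15), it equals $b_j(x)+o(1)$, uniformly as $M\to\infty$.

Set $\Phi=(L_A^l\phi_j)_{j,\,l<k_j}$, so that $\Phi(0)=0$. By (18), $\Phi(z)-x$ is at most $C\varepsilon'\|v\|$ in $H^1$, and hence also in the supremum norm. For large $M$, $\Phi(z)$ therefore stays in a compact neighborhood of $\mathcal C$ inside $\mathcal D$. Define $\alpha$ and $\beta$ by

$$
\alpha+\beta v=b(\Phi)^{-1}\Big[\big(L_A^{k_j}\phi_j+L_BL_A^{k_j-1}\phi_j\,v\big)_j-a(\Phi)\Big].
$$

Then (4) holds exactly, and $\beta=I+o(1)$ on the reachable set.

Let $\mathcal Z$ be the open set on which the $\phi_j$ are defined, $\Phi\in\mathcal D$, and $\beta$ is invertible. These conditions hold with uniform margins on the reachable set. Thus $\mathcal Z$ contains the closure of that set, which is compact by (17).

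*Step 4 (gain).* Subtracting (2) for the response to $v$ gives

$$
b(\Phi)(u-v)=\Big(\frac{\mathrm d^{k_j}}{\mathrm dt^{k_j}}\big(\phi_j(z)-q_j\big)\Big)_j+a(x)-a(\Phi)+\big(b(x)-b(\Phi)\big)v .
$$

Each term has norm at most $C\varepsilon'\|v\|$. The model therefore has gain $O(M^{-\varrho}\log M)$ and dimension $O(M^{1+\delta}\log M)$. Since $\delta>0$ is arbitrary, the theorem follows. ∎

### D. Optimality of the Model Dimension

The next bound applies to every model, whatever its poles and its map $\Phi$.

**Theorem III.3.** Let Assumption III.1 hold and let $r<\infty$. Suppose that some $[g_i,\mathrm{ad}_f^{r-1}g_j]$ is nonzero at points arbitrarily close to the origin. Then $\varepsilon_K\ge cK^{-r}$ for all $K$.

*Proof.* *Step 1 (a test profile).* The Jacobian linearization is controllable. Hence the states reachable at a fixed time $t_0<t_{\mathrm f}$ with effort at most $E/2$ form a neighborhood of $0$. Choose such a state $x_*$ and a covector $p_*$ for which the matrix

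$$
S_*=\big(\langle p_*,[g_i,\mathrm{ad}_f^{r-1}g_j](x_*)\rangle\big)_{i,j}
$$

is nonzero. By Lemma II.1, $S_*^\top=(-1)^rS_*$. The bilinear form $\int(W_1^{(r)})^\top S_*W_2$ on $C_c^\infty((0,1);\mathbb R^m)$ is therefore symmetric and nonzero. Fix $W_0$ with $\int(W_0^{(r)})^\top S_*W_0\ne0$.

*Step 2 (an input that the model does not record).* Let $\Delta>0$ be small, and divide $[t_0,t_0+\Delta]$ into $K+1$ intervals of length $h=\Delta/(K+1)$. Let $W$ be a linear combination of rescaled copies of $W_0$, one on each interval, and put $w=W^{(r)}$.

A model has at most $K$ states. We can thus choose $w$, with $\|w\|^2=E/2$, so that it contributes nothing to $z(t_0+\Delta)$. Since the copies have disjoint supports,

$$
\|W\|=c_1h^r,\qquad\Big|\int w^\top S_*W\Big|=c_2h^r, \tag{19}
$$

where $c_1,c_2>0$ do not depend on $K$ or $\Delta$.

For $|\theta|\le1$, let $v^\theta$ consist of the input that reaches $x_*$, followed by $\theta w$. Let $x^\theta$ be the response of the plant to $v^\theta$, and set $\varphi(\theta)=\langle p_*,x^\theta(t_0+\Delta)\rangle$.

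Used as virtual inputs, all $v^\theta$ produce the same $\Phi(z(t_0+\Delta))$. This state is the response of the plant to an input within $\varepsilon\sqrt E$ of $v^\theta$, where $\varepsilon$ is the gain. We may assume that $(1+\varepsilon)^2E<E_+$, since otherwise $\varepsilon$ is bounded below. The endpoint map is Lipschitz on that ball of inputs, so

$$
|\varphi(1)+\varphi(-1)-2\varphi(0)|\le C\varepsilon. \tag{20}
$$

*Step 3 (the response of the plant).* Let $p^\theta$ solve the adjoint equation along $x^\theta$ with final value $p_*$. Then

$$
\varphi'(\theta)=\sum_j\int\langle p^\theta,g_j\rangle\,w_j .
$$

For any field $Y$, we have $\frac{\mathrm d}{\mathrm dt}\langle p^\theta,Y\rangle=\langle p^\theta,[f+\theta Gw,Y]\rangle$. Integrating by parts $r$ times and using Definition II.1 gives

$$
(-1)^r\varphi'(\theta)=\int W^\top H^\theta+\theta\int w^\top S^\theta W,
$$

where $H_j^\theta=\langle p^\theta,\mathrm{ad}_f^rg_j\rangle$ and $S_{ij}^\theta=\langle p^\theta,[g_i,\mathrm{ad}_f^{r-1}g_j]\rangle$.

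On $[t_0,t_0+\Delta]$, the pair $(x^\theta,p^\theta)$ stays within $C\Delta^{1/2}$ of $(x_*,p_*)$. Hence $|H^\theta-H^{-\theta}|+|S^\theta-S_*|\le C\Delta^{1/2}$. Integrating $\varphi'(\theta)-\varphi'(-\theta)$ over $[0,1]$ and using (19), we find

$$
|\varphi(1)+\varphi(-1)-2\varphi(0)|\ge(c_2-C\Delta^{1/2})h^r .
$$

Fix $\Delta$ so small that $t_0+\Delta<t_{\mathrm f}$ and $C\Delta^{1/2}\le c_2/2$. Comparison with (20) completes the proof. ∎

**Corollary III.1.** Let the system be analytic on a connected domain, with equal controllability indices and $r<\infty$. Under Assumption III.1,

$$
\varepsilon_K=K^{-r+o(1)}.
$$

*Proof.* Lemma II.1 gives $\varrho=r$. An analytic bracket that is not identically zero cannot vanish on a neighborhood of the origin. Apply Theorems III.2 and III.3. ∎

The same conclusion holds for unequal indices when $r\le2\min_jk_j$. We finish by showing that the stability requirement on an unbounded horizon cannot be dropped.

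**Proposition III.1.** Let $t_{\mathrm f}=\infty$ and $E^\star\in(0,\infty]$. Then $\varepsilon_K\to0$ for every budget $E<E^\star$ if and only if Assumption III.1 holds for every $E<E^\star$.

*Proof.* Sufficiency is Theorem III.2. Conversely, let a model have gain at most $\varepsilon<1$ for a budget $E'$. Its reachable set is bounded and $(A,B)$ is controllable, so $A$ is Hurwitz.

By Lemma III.1, every physical input of effort below $(1-\varepsilon)^2E'$ produces a trajectory $x=\Phi(z)$ in a common compact subset of $\mathcal D$. Moreover,

$$
\|x\|\le C\|z\|\le C\|v\|\le C\|u\|/(1-\varepsilon).
$$

Given $E<E^\star$, choose $E'<E^\star$ and $\varepsilon$ with $(1-\varepsilon)^2E'>E$. ∎

## IV. Examples

### A. Single-Link Arm

Consider the arm of [1] in normalized units, with optional damping $\zeta\ge0$:

$$
\ddot\theta=-\sin\theta-\zeta\dot\theta+u .
$$

In the coordinates $(\theta,\dot\theta)$, we have

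$$
g=(0,1),\qquad\mathrm{ad}_fg=(-1,\zeta),\qquad\mathrm{ad}_f^2g=(-\zeta,\ \zeta^2-\cos\theta).
$$

These fields commute with $g$, whereas $[g,\mathrm{ad}_f^3g]=(0,\sin\theta)$. Thus $r=\varrho=4$.

Assumption III.1 holds for every budget and every finite horizon. Hence $\varepsilon_K=K^{-4+o(1)}$. By Theorem III.1, a model with $\varepsilon^{-1/4+o(1)}$ states minimizes the integrated squared torque up to a factor $1+O(\varepsilon)$ on all tasks within the budget.

If $\zeta>0$ and the budget is small, one such model works for all durations. If $\zeta=0$, then $Df(0)$ is not Hurwitz. The proof of Proposition III.1 then shows that no model has gain below one for all durations.

### B. Fully Actuated Manipulators

A manipulator has all indices equal to two, and its input fields commute. The bracket $[g_i,\mathrm{ad}_fg_j]$ is the vertical lift of the symmetric product of the corresponding acceleration fields [15].

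If one of these products is not identically zero, then $r=2$. For an analytic manipulator under Assumption III.1, the least dimension for gain $\varepsilon$ is then $\varepsilon^{-1/2+o(1)}$. Inertial coupling thus requires larger models than gravity alone.

## V. Conclusion

Within a physical energy tube, every smooth FL system can be linearized exactly by a feedback that is arbitrarily close to the identity. For analytic systems with equal indices, the first nonzero commutator determines the required dimension up to a subpolynomial factor. With such a model, the exact reduction of WCTO returns valid trajectories whose physical effort is nearly optimal, uniformly over the tasks within the budget.

Several limits remain. The guarantee concerns global minimizers of (6), which can be nonconvex. Evaluating $\Phi$ requires integrating the plant, and the constants depend on the total budget. The lower bound concerns the gain (5), not the cost ratio in Theorem III.1. The optimal exponent for unequal indices with $r>2\min_jk_j$ is open.
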